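\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Poly}{\mathsf{P}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\WSAT}{W[\mathrm{SAT}]}
\newcommand{\MAXEFM}{\mathsf{MAXEFM}}
\newcommand{\MAXRSM}{\mathsf{MAXRSM}}
\newcommand{\OOLQ}{\textsf{ONE-ONE-LQ}}
\newcommand{\LQ}{\mathsf{LQ}}
\newcommand{\GAP}{\mathsf{GAP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Abar}{\overline{\mathcal{A}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Envy-freeness and Relaxed Stability for Lower-Quotas:\\
Parameterized Inapproximability and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-freeness and Relaxed Stability: Inapproximability and Thresholds}
\institute{}
\maketitle

\begin{abstract}
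We study one-to-one matchings under two-sided preferences in which some resources
have a lower-quota and so must be matched. Limaye showed that finding a largest
feasible envy-free matching ($\MAXEFM$) is $W[1]$-hard in the number $q$ of such
resources and in the deficiency $d$. We prove that even when $d=1$, and for every
$\epsilon>0$, $\MAXEFM$ on $n$ vertices has no $n^{1-\epsilon}$-approximation in
polynomial time unless $\Poly=\NP$, and none in time $f(q)\,n^{O(1)}$ unless
$\FPT=W[1]$. The earlier inapproximability factor was $\frac{21}{19}-\epsilon$, for
polynomial time. We also show that the exact problem is $\WSAT$-hard in $q$. Finding
a largest feasible relaxed stable matching ($\MAXRSM$) behaves differently: it is
$W[1]$-hard in $q$, but has an $\FPT$ approximation scheme. Finally, we solve both
problems in time single-exponential in the number of agents acceptable to
lower-quota resources.
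\end{abstract}

\section{Introduction}\label{sec:intro}

When agents are assigned to resources, some resources may not be allowed to stay
empty. Such a requirement can rule out every stable matching, and one then looks for
a large matching with a weaker guarantee. This paper asks whether the task becomes
easy when there are few requirements, or when a stable matching meets almost all of them.

We use the model of~\cite{KLNN,Limaye}. A \OOLQ{} instance is a bipartite graph
$G=(\A\cup\B,E)$ with $n$ vertices and $m$ edges, where $\A$ contains the agents and
$\B$ the resources. Every vertex $v$ has a strict preference order $\succ_v$ on its
neighbours. A resource has lower- and upper-quotas $[1,1]$ (an $\LQ$ resource) or
$[0,1]$ (a non-$\LQ$ resource). The partner of $v$ in a matching $M$ is $M(v)$. If
there is none then $M(v)=\bot$, which $v$ ranks last. A matching is \emph{feasible}
if it covers all $\LQ$ resources.

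\smallskip
\noindent{\bf Optimal feasible matchings. }
An edge $(a,b)$ \emph{blocks} $M$ if $b\succ_a M(a)$ and $a\succ_b M(b)$. If no edge
blocks $M$, then $M$ is \emph{stable}. All stable matchings cover the same vertices.
One of them, the \emph{agent-optimal} one, is weakly preferred to all others by every
agent and can be found in linear time~\cite{GS,GI}. We consider two relaxations of stability.

\begin{definition}[Envy-freeness]
If $(a,b)$ blocks $M$ and $b$ is matched, then $a$ \emph{envies} $M(b)$. A matching is
\emph{envy-free} if no agent envies another.
\end{definition}

\begin{definition}[Relaxed stability]
A matching is \emph{relaxed stable} if the agent of every blocking edge is matched to
an $\LQ$ resource.
\end{definition}

\noindent{\bf Complexity of computing a largest optimal, feasible matching. }
$\MAXEFM$ and $\MAXRSM$ ask for a largest feasible matching that is envy-free and
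relaxed stable, respectively. Yokoi~\cite{Yokoi} finds a feasible envy-free matching in
linear time whenever there is one. For $\MAXEFM$ we consider only instances that have
one, and write $\opt(G)$ for the optimum. For $\MAXRSM$ we assume that a feasible
matching exists. An $\alpha$-approximation returns a solution of size at least
$1/\alpha$ times the optimum.

Krishnaa et al.~\cite{KLNN} proved that both problems are $\NP$-hard to approximate within
$\frac{21}{19}-\epsilon$, and gave a $\frac32$-approximation for $\MAXRSM$. We need two of
their results.

\begin{proposition}[\cite{KLNN}]\label{prop:known}
(a) If a stable matching is feasible, then it is optimal for $\MAXEFM$.
(b) If a feasible matching exists, then a feasible relaxed stable matching exists and
can be found in polynomial time.
\end{proposition}

\subsection{Our contributions}

\noindent{\bf Parameters. }
Our parameters come from Limaye~\cite{Limaye}.
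\begin{itemize}
\item $q$ is the number of $\LQ$ resources.
\item $d$, the \emph{deficiency}, is the total lower-quota left unfilled by a stable
matching. In the \OOLQ{} setting it equals the number $n_d$ of deficient resources.
\item $t$ is the largest number of non-$\LQ$ resources that two distinct agents have in common.
\item $|\Abar|$ is the number of agents adjacent to at least one $\LQ$ resource.
\end{itemize}

\noindent{\bf Our results. }
Theorem~1 of~\cite{Limaye} states that $\MAXEFM$ is $W[1]$-hard in each of $q$, $d$ and
$n_d$, and para-$\NP$-hard in $t$ (its proof gives $t=4$). This leaves room for a
polynomial-time algorithm for each fixed deficiency, and for a good approximation in
$\FPT$ time. Our main theorem excludes both. All our theorems concern \OOLQ{} instances.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$. Even when $d=n_d=1$, $\MAXEFM$ has no $n^{1-\epsilon}$-approximation
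\begin{enumerate}
\item[(a)] in polynomial time, unless $\Poly=\NP$;
\item[(b)] in time $f(q)\,n^{O(1)}$ for any computable $f$, unless $\FPT=W[1]$.
\end{enumerate}
\end{theorem}

The deficiency cannot be lowered, since $d=0$ is easy by Proposition~\ref{prop:known}(a).
The exponent cannot be raised to $1$, since for $q\ge1$ every feasible envy-free matching
is an $n$-approximation. Next we find the values of $t$ at which the exact problem becomes
hard. Recall that $\WSAT$ contains $W[i]$ for every $i$~\cite{DF}.

\begin{theorem}\label{thm:exact}
The following hold for $\MAXEFM$.
\begin{enumerate}
\item[(a)] It is $\NP$-hard when $d=n_d=1$, $t=0$ and all preference lists have length at most $6$.
\item[(b)] It is $\WSAT$-hard in $q$ when $d=n_d=1$ and $t\le1$.
\item[(c)] It can be solved in time $2^q\,q!\,n^{O(1)}$ when $t=0$.
\end{enumerate}
\end{theorem}

The complexity of $\MAXRSM$ in $q$ alone is not determined in~\cite{Limaye}. We show that
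it is hard, but that Theorem~\ref{thm:main}(b) has no analogue for it.

\begin{theorem}\label{thm:rsm}
(a) $\MAXRSM$ is $W[1]$-hard in $q$, even when $d=n_d=0$.
(b) For every $\epsilon>0$, it has a $(1+\epsilon)$-approximation that runs in time
$(q+q/\epsilon)^q\,n^{O(1)}$.
\end{theorem}

Our last result improves the factorial dependence on $|\Abar|$ in~\cite{Limaye}.

\begin{theorem}\label{thm:fpt}
(a) $\MAXEFM$ and $\MAXRSM$ can be solved in time
$\binom{|\Abar|}{q}n^{O(1)}\le 2^{|\Abar|}n^{O(1)}$.
(b) Under the Strong Exponential Time Hypothesis (SETH), $\MAXEFM$ cannot be solved in
time $(2-\epsilon)^{|\Abar|}n^{O(1)}$ for any $0<\epsilon<1$.
\end{theorem}

Table~\ref{tab:summary} compares these results with the earlier ones.

\begin{table}[!ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|}\hline
{\bf Problem} & {\bf Earlier}~\cite{KLNN,Limaye} & {\bf This paper}\\\hline
$\MAXEFM$, approximation & hard within $\frac{21}{19}-\epsilon$ &
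  hard within $n^{1-\epsilon}$, also for $\FPT$ time in $q$\\\hline
$\MAXEFM$ in $d,n_d,t$ & $W[1]$-hard in $d,n_d$; $\NP$-hard for $t=4$ &
  $\NP$-hard for $d=n_d=1$ and $t=0$\\\hline
$\MAXEFM$ in $q$ & $W[1]$-hard & $\WSAT$-hard for $t\le 1$; $\FPT$ for $t=0$\\\hline
$\MAXRSM$ in $q$ & not classified & $W[1]$-hard; $\FPT$ approximation scheme\\\hline
Both in $|\Abar|$ & time $O(m\cdot|\Abar|!)$ & time $2^{|\Abar|}n^{O(1)}$\\\hline
\end{tabular}
\smallskip
\caption{Comparison with earlier results}\label{tab:summary}
\end{table}

\noindent{\bf Other related work. }
Nasre et al.~\cite{NNR} extend the $\frac32$-approximation for relaxed stability to
many-to-many instances with ties. The reductions in~\cite{KLNN,Limaye} use the fact that an
agent sent to an $\LQ$ resource closes the resources it prefers to all lower-ranked agents.
Our reductions for $\MAXEFM$ use the same mechanism.

Theorem~\ref{thm:main} goes through \emph{panchromatic set intersection}, the problem of
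choosing one set from each of $\kappa$ families so that the intersection is largest. Its
polynomial-time inapproximability, through a connection with cliques, is due to Clifford and
Popa~\cite{CP} and Shieh et al.~\cite{STY}. Parameterized inapproximability of set
intersection problems is studied in~\cite{Lin18,KLM,BKN}. The factors there are functions
of $\kappa$, or powers of the input size whose exponent tends to zero as $\kappa$ grows. We need
an exponent close to $1$, and obtaining it (Lemma~\ref{lem:gapfpt}) is our main technical
step. It starts from the ``Baby PIH'' theorem of Guruswami, Ren and Sandeep~\cite{GRS}.

\smallskip
\noindent{\em Organization of the paper. }
Section~\ref{sec:fpt} contains the algorithms and Section~\ref{sec:hard} the lower bounds.
Section~\ref{sec:concl} lists some open questions.

\section{$\FPT$ algorithms}\label{sec:fpt}

Let $X$ be the set of $\LQ$ resources, and let $M(X)$ be the set of agents that $M$ matches
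to them. The algorithms of~\cite{Limaye} enumerate the assignments of agents to $X$. We show
that it suffices to enumerate the set $M(X)$.

\subsection{$\FPT$ algorithms for the $\MAXEFM$ problem}

The first lemma uses a form of deferred acceptance with forbidden pairs (compare~\cite{Dias}).

\begin{lemma}\label{lem:efmS}
Given a set $S$ of $q$ agents, one can find in polynomial time a largest feasible envy-free
matching $M$ with $M(X)=S$, or report that there is none.
\end{lemma}
\begin{proof}
Let $E'$ initially contain the edges between $S$ and $X$ and the edges between $\A\setminus S$
and $\B\setminus X$. Let $u(a)$ be the best neighbour of agent $a$ in the current $E'$, or
$\bot$ if it has none. Apply the following rule as long as possible: if $(a,b)\in E$ and
$(a',b)\in E'$ satisfy $b\succeq_a u(a)$ and $a\succ_b a'$, delete $(a',b)$ from $E'$.

The rule never deletes an edge of an envy-free matching $M\subseteq E'$. Indeed, if
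$(a',b)\in M$, then $M(a)\ne b$ and $b\succeq_a u(a)\succeq_a M(a)$, so $a$ envies $a'$.

When the rule no longer applies, no two agents have the same resource as their value of $u$,
so $u$ is a matching. It is envy-free, because envy would also trigger the rule. Let $M$ be
any feasible envy-free matching with $M(X)=S$. Then $M\subseteq E'$ throughout, so $u$ matches
every agent that $M$ matches. Hence $u$ is at least as large as $M$, and it matches the $q$
agents of $S$ onto $X$. We return $u$ if it is feasible, and report failure otherwise. \qed
\end{proof}

\begin{lemma}\label{lem:t0}
If $t=0$, then $\MAXEFM$ can be solved in time $2^q\,q!\,n^{O(1)}$.
\end{lemma}
\begin{proof}
Each non-$\LQ$ resource has at most one neighbour, so only agents matched to $X$ can be envied.
Let $p(a)$ be the best non-$\LQ$ resource of $a$. If there is none, put $p(a)=\bot$ and call $a$
\emph{needy}. Let $\mu:X\to\A$ be an injection along edges. Its \emph{completion} matches each
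$x\in X$ to $\mu(x)$ and each remaining agent $a$ to $p(a)$. Call $\mu$ \emph{valid} if its
completion is envy-free.

The restriction to $X$ of a feasible envy-free matching is valid, since no agent is worse off in
the completion. For the same reason the completion is no smaller. The size of the completion of
$\mu$ is the number of agents that are not needy plus the number of $x$ with $\mu(x)$ needy. It
therefore suffices, for each $R\subseteq X$, to look for a valid $\mu$ that gives needy agents to
all of $R$. We solve a more general task: given a set $C(x)$ of neighbours of each $x\in X$, find
a valid $\mu$ with $\mu(x)\in C(x)$ for all $x$. Call such a $\mu$ a \emph{solution}.

If some $C(x)$ is empty, there is no solution. Otherwise let $u(x)$ be the agent of $C(x)$ that
$x$ ranks highest. Suppose that $a=u(x')$ has a neighbour $x\in X$ with $x\succ_a x'$ and
$a\succeq_x u(x)$. In a solution with $\mu(x')=a$, agent $a$ would envy $\mu(x)$. So we delete
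$a$ from $C(x')$ and repeat.

When no deletion applies, $u$ is injective and no agent of $u(X)$ envies another agent. If $u$ is
valid, we return it. Otherwise there are $a\notin u(X)$ and $x\in X$ with $x\succ_a p(a)$ and
$a\succ_x u(x)$. Every solution has $u(x)\succeq_x\mu(x)$, and so must have $a\in\mu(X)$. We
branch over all $x'$ with $a\in C(x')$, setting $C(x')=\{a\}$. Each of these sets also contained
$u(x')\neq a$. Thus, if $j$ sets have two or more elements, there are at most $j$ branches, and each
has at most $j-1$ such sets. The search tree has depth at most $q$ and at most $q!$ leaves. \qed
\end{proof}

Lemma~\ref{lem:t0} is Theorem~\ref{thm:exact}(c).

\subsection{$\FPT$ algorithms for the $\MAXRSM$ problem}

The next lemma adds a bipartite matching step to the extension argument of~\cite{Limaye}.

\begin{lemma}\label{lem:rsmS}
Given a set $S$ of $q$ agents, one can find in polynomial time a largest feasible relaxed stable
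matching $M$ with $M(X)=S$, or report that there is none.
\end{lemma}
\begin{proof}
Let $N$ be the agent-optimal stable matching of $H=G-(S\cup X)$. Call an edge $(a,x)$ between $S$
and $X$ \emph{safe} if no neighbour $a'\notin S$ of $x$ has both $x\succ_{a'}N(a')$ and
$a'\succ_x a$. If the safe edges contain a perfect matching $N'$ between $S$ and $X$, we return
$N\cup N'$. This matching is feasible, and only agents of $S$ can lie on blocking edges. Otherwise
we report failure.

Let $M$ be feasible and relaxed stable with $M(X)=S$. No agent outside $S$ lies on an edge that
blocks $M$, so the restriction of $M$ to $H$ is stable. Hence $|M|=|N|+q$, and
$N(a')\succeq_{a'}M(a')$ for all $a'\notin S$. If an edge $(a,x)\in M$ with $x\in X$ were unsafe
because of $a'$, then $(a',x)$ would block $M$. So $N'$ exists, and $|N\cup N'|=|M|$. \qed
\end{proof}

Applying Lemmas~\ref{lem:efmS} and~\ref{lem:rsmS} to every set of $q$ agents adjacent to $X$ proves
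Theorem~\ref{thm:fpt}(a). The approximation scheme needs one more fact.

\begin{lemma}\label{lem:additive}
If $M$ and $M^*$ are relaxed stable, then $|M^*|\le|M|+q$.
\end{lemma}
\begin{proof}
At least $|M^*|-|M|$ components of the symmetric difference are $M$-augmenting paths. We show
that each contains an $\LQ$ resource. Suppose that $a_0,b_1,a_1,\dots,b_j,a_j,b_{j+1}$ does not,
where $(a_i,b_{i+1})\in M^*$ and $(a_i,b_i)\in M$. Then none of its agents lies on an edge that
blocks $M$ or $M^*$.

We have $b_1\succ_{a_0}M(a_0)=\bot$. Let $1\le i\le j$ and assume $b_i\succ_{a_{i-1}}M(a_{i-1})$.
Since $(a_{i-1},b_i)$ does not block $M$, we get $a_i\succ_{b_i}a_{i-1}$. Since $(a_i,b_i)$ does not
block $M^*$, we then get $b_{i+1}\succ_{a_i}b_i=M(a_i)$. By induction $b_{j+1}\succ_{a_j}M(a_j)$.
But $b_{j+1}$ is unmatched in $M$, so $(a_j,b_{j+1})$ blocks $M$, a contradiction. \qed
\end{proof}

Now compute a feasible relaxed stable matching $M$ by Proposition~\ref{prop:known}(b). If
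$|M|\ge q/\epsilon$, then $M$ is a $(1+\epsilon)$-approximation by Lemma~\ref{lem:additive}. Otherwise
an optimal $M^*$ has size at most $q+q/\epsilon$. Every agent that $x\in X$ prefers to $M^*(x)$ is
matched in $M^*$, so $M^*(x)$ is among the first $q+q/\epsilon$ agents on the list of $x$. This leaves
at most $(q+q/\epsilon)^q$ candidates for $M^*(X)$, and we apply Lemma~\ref{lem:rsmS} to each.
Theorem~\ref{thm:rsm}(b) follows.

\section{Parameterized hardness results}\label{sec:hard}

Preference lists are written from best to worst. A set inside a list is ordered arbitrarily. The
symbol $*$ in the list of an agent stands for its \emph{private} resource, a new non-$\LQ$ resource
with no other neighbour. We write $[k]=\{1,\dots,k\}$.

\subsection{Reducing the deficiency to one}

We first show that one deficient resource can enforce any number of lower-quotas.

\smallskip
\noindent{\bf Reduction:}
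Let $G$ be an instance of $\MAXEFM$ with $\LQ$ resources $x_1,\dots,x_q$, where $q\ge1$. We form
$G^+$ by adding $\LQ$ resources $x'_1,\dots,x'_q$, agents $z_i,w_i$ for $1\le i\le q$, and agents
$w'_i$ for $2\le i\le q$.

\smallskip
\noindent{\bf Preference lists:}
The entry $x'_{q+1}$ is omitted, and lists that are not shown are unchanged.
\begin{align*}
z_i&:\ *,\ x_i,\ x'_{i+1},\ x'_i & [1,1]\ \ x_i&:\ (\text{its list in }G),\ z_i,\ w_i\\
w_i&:\ x_i,\ * & [1,1]\ \ x'_1&:\ z_1\\
w'_i&:\ x'_i,\ * & [1,1]\ \ x'_i&:\ z_i,\ z_{i-1},\ w'_i\qquad(i\ge2)
\end{align*}

\noindent{\bf Properties of the reduced instance. }
$G^+$ has $n+7q-2$ vertices, $2q$ $\LQ$ resources and the same value of $t$ as $G$. Old lists grow by at
most two entries, and new lists have at most four. A stable matching gives $z_1$ its private resource,
so it leaves $x'_1$ empty. Every other $\LQ$ resource is the first choice of some agent, and so is
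matched. Hence $d=n_d=1$.

\begin{lemma}\label{lem:def}
$G^+$ has a feasible envy-free matching, and $\opt(G^+)=\opt(G)+3q-1$.
\end{lemma}
\begin{proof}
Take a feasible envy-free matching of $G$. Match each $z_i$ to $x'_i$, and give each $w_i$ and $w'_i$
its private resource. The result is feasible and has $3q-1$ more edges. Nothing changes for the old
agents. Any resource that a new agent prefers to its own is empty or is held by a higher-ranked agent.
So there is no envy.

Conversely, let $M$ be feasible and envy-free in $G^+$. Feasibility gives $M(z_1)=x'_1$. If $i<q$ and
$M(z_i)=x'_i$, then $x'_{i+1}$ is held neither by $z_i$ nor by $w'_{i+1}$, whom $z_i$ would envy. So it
is held by $z_{i+1}$. Thus $M(z_i)=x'_i$ for all $i$. Now $w_i$ cannot hold $x_i$, since $z_i$ would envy
it. Hence every $x_i$ is held by an old agent, and deleting the $3q-1$ new agents leaves a feasible
envy-free matching of $G$. \qed
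\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

An \emph{intersection instance} $I$ consists of a universe $U$ and non-empty families
$\mathcal F_1,\dots,\mathcal F_\kappa$ of subsets of $U$, with repetitions allowed. Let
$L=\sum_i|\mathcal F_i|$. A \emph{selection} picks one member of each family, and $\val(I)$ is the
largest size of the intersection of a selection. For a fixed integer $r\ge4$ we define a promise problem.

\begin{definition}[$\GAP_r$]
Given an integer $Y\ge2$ and an intersection instance $I$ with $|U|=Y^r$ and $L\le Y^2$, distinguish
$\val(I)\ge Y^{r-1}$ from $\val(I)\le Y^2$.
\end{definition}

We first reduce $\GAP_r$ to $\MAXEFM$, and then prove that $\GAP_r$ is hard.

\smallskip
\noindent{\bf Reduction:}
The instance $G_I$ has an $\LQ$ resource $x_i$ for each family $\mathcal F_i$ and an agent $y_{i,P}$ for
each $P\in\mathcal F_i$. For each $u\in U$ it has an agent $a_u$ and a non-$\LQ$ resource $b_u$.

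\smallskip
\noindent{\bf Preference lists:}
\begin{align*}
y_{i,P}&:\ *,\ \{b_u\mid u\notin P\},\ x_i & [1,1]\ \ x_i&:\ \{y_{i,P}\mid P\in\mathcal F_i\}\\
a_u&:\ b_u & [0,1]\ \ b_u&:\ \{y_{i,P}\mid u\notin P\},\ a_u
\end{align*}

\begin{lemma}\label{lem:inter}
$G_I$ has a feasible envy-free matching, and $\opt(G_I)=L+\val(I)$.
\end{lemma}
\begin{proof}
Given a selection $P_1,\dots,P_\kappa$, match $y_{i,P_i}$ to $x_i$ and give the other $y$-agents their
private resources. Match $a_u$ to $b_u$ for $u\in\bigcap_iP_i$. The matching is feasible. It is envy-free,
because every resource that an agent prefers to its assignment is empty.

Conversely, a feasible envy-free matching gives each $x_i$ an agent $y_{i,P_i}$. If $a_u$ is matched and
$u\notin P_i$, then $y_{i,P_i}$ envies $a_u$. So at most $L+|\bigcap_iP_i|$ agents are matched. \qed
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0<\epsilon<1$ and $r\ge9/\epsilon$. An instance $(I,Y)$ of $\GAP_r$ can be decided from an
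$n^{1-\epsilon}$-approximate solution of $G_I^+$.
\end{lemma}
\begin{proof}
Since $\kappa\le L\le Y^2$, the instance $G_I^+$ has $n=2L+2|U|+8\kappa-2\le12Y^r$ vertices. By
Lemmas~\ref{lem:def} and~\ref{lem:inter},
\[
\val(I)\le\opt(G_I^+)\le\val(I)+4Y^2 .
\]
If $\val(I)\le Y^2$, every solution has size at most $5Y^2$. If $\val(I)\ge Y^{r-1}$, the approximate
solution has size at least
\[
\frac{Y^{r-1}}{(12Y^r)^{1-\epsilon}}\ \ge\ \frac{Y^{\epsilon r-1}}{12}\ \ge\ \frac{Y^8}{12}\ >\ 5Y^2 .
\]
So its size tells the two cases apart. \qed
\end{proof}

The $\NP$-hardness of $\GAP_r$ follows by taking a Cartesian power in the known link between set
intersection and independent sets~\cite{CP,STY}.

\begin{lemma}\label{lem:gapnp}
$\GAP_r$ is $\NP$-hard for every fixed $r\ge4$.
\end{lemma}
\begin{proof}
Let $(V,F)$ be a graph with $Y\ge2$ vertices and independence number $\alpha$. Zuckerman~\cite{Zuck} proved
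that it is $\NP$-hard to distinguish $\alpha\ge Y^{1-1/r}$ from $\alpha\le Y^{1/r}$. Put $U=V^r$. For
$v\in V$, let $\mathcal F_v$ consist of $(V\setminus\{v\})^r$ and $(V\setminus N(v))^r$, where $N(v)$ is the
open neighbourhood of $v$. Then $L=2Y\le Y^2$.

The intersection of a selection has the form $W^r$. For $v\in W$ the second member of $\mathcal F_v$ was
selected, so $W$ is independent. Every independent set $W$ arises, by selecting the second member exactly
for $v\in W$. Hence $\val(I)=\alpha^r$, which is at least $Y^{r-1}$ or at most $Y$. \qed
\end{proof}

For the parameterized bound we use the following theorem. A 2CSP instance has $h$ variables, an alphabet
$\Sigma$, and constraints that are relations on pairs of variables. It is \emph{$\rho$-list satisfiable} if
each variable can be given a list of at most $\rho$ values so that every constraint is satisfied by some pair
of values from the lists of its two variables.

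\begin{proposition}[Baby PIH, Theorem~2 of~\cite{GRS}]\label{prop:baby}
Assume $\FPT\ne W[1]$. For every fixed $\rho\ge1$, no $\FPT$ algorithm with parameter $h$ distinguishes
satisfiable 2CSP instances from those that are not $\rho$-list satisfiable.
\end{proposition}

\begin{lemma}\label{lem:gapfpt}
Assume $\FPT\ne W[1]$. For every fixed $r\ge4$, $\GAP_r$ has no $\FPT$ algorithm with parameter $\kappa$.
\end{lemma}

We reduce from Proposition~\ref{prop:baby} with $\rho=r^2$, in three steps. Step~1 produces families in which
the smallest \emph{union} of a selection has size $k$ or more than $rk$. Steps~2 and~3 replace each element by a
subset of a new universe, so that a union of size $k$ becomes an intersection of density $1/Y$, while a union of
size more than $rk$ becomes an intersection of density at most $1/Y^{r-2}$. The difficulty is to do this
deterministically with a universe of only $Y^r$ points.

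We may assume that $h\ge2$ and that there is exactly one relation $C_{ij}\subseteq\Sigma^2$ for each pair $i<j$.
To arrange this, intersect all constraints on the pair, and take $\Sigma^2$ if there are none. Both cases of the
promise are preserved. We may also assume that no $C_{ij}$ is empty, since otherwise the instance is unsatisfiable.

\smallskip
\noindent{\bf Step 1: a gap for unions. }
Proposition~\ref{prop:baby} only guarantees one long list, whereas we need lists that are long on average. Liu et
al.~\cite{Liu} prove such an average version for binary constraints. Constraints on four variables suffice here,
and for these the Hadamard code gives a short argument. This code was used for parameterized inapproximability by
Lin~\cite{Lin21}.

Embed $\Sigma$ in a vector space $\widehat\Sigma$ over $\FF_2$ with $|\widehat\Sigma|\le2|\Sigma|$. Let
$Z=\FF_2^h$, with unit vectors $e_1,\dots,e_h$, and put $k=|Z|=2^h$ and $\Gamma=Z\times\widehat\Sigma$. We identify
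a partial function from $Z$ to $\widehat\Sigma$ with its graph, a subset of $\Gamma$. For $i<j$ and $z,z'\in Z$, let
$\mathcal P(i,j,z,z')$ be the family of all functions $\varphi:\{z,\,z+e_i,\,z',\,z'+e_j\}\to\widehat\Sigma$ with
\[
\bigl(\varphi(z)+\varphi(z+e_i),\ \varphi(z')+\varphi(z'+e_j)\bigr)\in C_{ij}.
\]
The sets $\{z,z+e_i\}$ and $\{z',z'+e_j\}$ share at most one point, so this family is non-empty. There are
$\kappa=\binom h2k^2$ families, with at most $\kappa|\widehat\Sigma|^4\le|\Gamma|^4$ members in total. If
$\Lambda\subseteq\Gamma$ is the union of a selection, then $\Lambda_z=\{\sigma\mid(z,\sigma)\in\Lambda\}$ is
non-empty for every $z\in Z$.

\begin{lemma}\label{lem:union}
If the 2CSP instance is satisfiable, then the union of some selection is a function $Z\to\widehat\Sigma$. If it
is not $r^2$-list satisfiable, then the union of every selection has more than $rk$ elements.
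\end{lemma}
\begin{proof}
For a satisfying assignment $\sigma_1,\dots,\sigma_h$, let $\varphi:Z\to\widehat\Sigma$ be the linear map with
$\varphi(e_i)=\sigma_i$. Every family contains a restriction of $\varphi$, and we select it.

Now suppose that the union $\Lambda$ of some selection has $|\Lambda|\le rk$. For each $i$, the average of
$|\Lambda_z|+|\Lambda_{z+e_i}|$ over $z\in Z$ is at most $2r$. So some $z^i\in Z$ has
$|\Lambda_{z^i}|\cdot|\Lambda_{z^i+e_i}|\le r^2$. Give variable $i$ the list
$\Sigma\cap(\Lambda_{z^i}+\Lambda_{z^i+e_i})$, which has at most $r^2$ values. The member selected from
$\mathcal P(i,j,z^i,z^j)$ provides a pair in $C_{ij}$ from the lists of $i$ and $j$. Thus the instance is
$r^2$-list satisfiable. \qed
\end{proof}

\noindent{\bf Step 2: a short sequence of hash functions. }
Put $D=rk$ and $J=rD^3$, so that $kJ=D^4$. Let $K$ be the least power of two with
\[
K\ge D^4+2k^D\qquad\text{and}\qquad K^{D^4}\ge|\Gamma|^2 .
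\]
Put $Y=K^{D^4}$ and $T=K^{D-k}$. The minimality of $K$ gives
\begin{equation}\label{eq:Y}
|\Gamma|^2\ \le\ Y\ \le\ \max\bigl\{(2D^4+4k^D)^{D^4},\ 2^{D^4}|\Gamma|^2\bigr\}.
\end{equation}
Let $\FF$ be the field with $K^{D^3}$ elements. There are exactly $|\FF|^D=Y$ polynomials over $\FF$ of degree
less than $D$. Say that a function $g:\FF\to[K]$ \emph{collapses} a set $W\subseteq\FF$ if $|g(W)|\le k$.

\begin{lemma}\label{lem:hash}
In time $Y^{O(1)}$ one can compute functions $g_1,\dots,g_T:\FF\to[K]$ such that, for every $D$-element set
$W\subseteq\FF$, there are at most $K^k$ indices $i$ for which $g_i$ collapses $W$.
\end{lemma}
\begin{proof}
We use the method of conditional expectations. Fix a map $\tau:\FF\to[K]$ whose fibres have equal size. The
\emph{candidates} are the functions $\tau\circ\pi$, where $\pi$ is one of the $Y$ polynomials of degree less than
$D$. For a uniformly random $\pi$, the values of $\tau\circ\pi$ on a $D$-element set $W$ are independent and uniform.
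So it collapses $W$ with probability at most $\binom Kk(k/K)^D\le k^D/T$.

Suppose that $g_1,\dots,g_i$ have been chosen and that $\nu_i(W)$ of them collapse $W$. Let
$\Phi_i=\sum_W2^{\nu_i(W)}$, where the sum is over all $D$-element subsets of $\FF$. There are at most $Y$ of these,
so $\Phi_0\le Y$. Choose as $g_{i+1}$ a candidate that minimizes $\Phi_{i+1}$. By averaging,
$\Phi_{i+1}\le(1+k^D/T)\Phi_i$. Hence $\Phi_T\le Y\exp(k^D)$, and every $W$ satisfies
\[
\nu_T(W)\ \le\ \log_2\Phi_T\ \le\ D^4\log_2K+2k^D\ \le\ K\log_2K\ \le\ K^k .
\]
There are $T\le Y$ rounds. Each tests $Y$ candidates against at most $Y$ sets. \qed
\end{proof}

\noindent{\bf Step 3: from unions to intersections. }
We compose a Reed--Solomon code with these functions. Composing a code with a small object found by search is a
familiar derandomization device~\cite{NSS}. The points of our universe play the role of the accepting views of a
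verifier in~\cite{FGLSS}.

Assign distinct polynomials $\pi_\gamma$ of degree less than $D$ to the elements $\gamma\in\Gamma$, and fix distinct
points $\alpha_1,\dots,\alpha_J\in\FF$. This is possible because $|\Gamma|\le Y$ and $J\le D^4\le|\FF|$. Let $\Omega$
be the set of pairs $(i,c)$ with $i\in[T]$ and $c:Z\to[K]$, and let $U=\Omega^J$. Then $|\Omega|=TK^k=K^D$ and
$|U|=K^{rkJ}=Y^r$. For $\Lambda\subseteq\Gamma$ and $j\in[J]$, define
\begin{align*}
\Omega_j(\Lambda)&=\bigl\{(i,c)\in\Omega\ \big|\ g_i(\pi_\gamma(\alpha_j))=c(z)
   \text{ for all }\gamma=(z,\sigma)\in\Lambda\bigr\},\\
U(\Lambda)&=\Omega_1(\Lambda)\times\dots\times\Omega_J(\Lambda).
\end{align*}
The intersection instance $I$ is obtained from the families of Step~1 by replacing each member $\varphi$ with
$U(\varphi)$.

\medskip
\noindent{\em Proof of Lemma~\ref{lem:gapfpt}. }
We have $|U|=Y^r$ and $L\le|\Gamma|^4\le Y^2$. The construction takes time $Y^{O(r)}$. By~\eqref{eq:Y}, this is
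$f(h)\,|\Sigma|^{O(r)}$ for a computable $f$. The parameter $\kappa$ depends only on $h$. It remains to check the gap.
Since $U(\Lambda)\cap U(\Lambda')=U(\Lambda\cup\Lambda')$, the intersection of a selection in $I$ is $U(\Lambda)$,
where $\Lambda$ is the union of the corresponding selection in Step~1.

Suppose that the 2CSP instance is satisfiable. By Lemma~\ref{lem:union} we may take $\Lambda$ to be a function on
$Z$. Then, for each $j$ and each $i$, exactly one $c$ has $(i,c)\in\Omega_j(\Lambda)$. Therefore
\[
\val(I)\ \ge\ T^J\ =\ K^{(r-1)kJ}\ =\ Y^{r-1}.
\]

Suppose instead that it is not $r^2$-list satisfiable, and let $\Lambda$ be the union of any selection. Every
$\Lambda_z$ is non-empty, so in a pair $(i,c)\in\Omega_j(\Lambda)$ the index $i$ determines $c$. In particular
$|\Omega_j(\Lambda)|\le T$. By Lemma~\ref{lem:union} we can fix $\Lambda'\subseteq\Lambda$ with $|\Lambda'|=D$. Let
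$W_j=\{\pi_\gamma(\alpha_j)\mid\gamma\in\Lambda'\}$, and call $j$ \emph{good} if $|W_j|=D$. Two distinct polynomials of
degree less than $D$ agree at fewer than $D$ points, so at most $D^3$ indices $j$ are not good.

If $(i,c)\in\Omega_j(\Lambda)$, then $g_i(W_j)\subseteq c(Z)$, so $g_i$ collapses $W_j$. For good $j$,
Lemma~\ref{lem:hash} now gives $|\Omega_j(\Lambda)|\le K^k$. Hence
\[
|U(\Lambda)|\ \le\ T^{D^3}\cdot K^{kJ}\ \le\ K^{D^4}\cdot K^{D^4}\ =\ Y^2 .
\]
So $\val(I)\le Y^2$. An $\FPT$ algorithm for $\GAP_r$ would thus contradict Proposition~\ref{prop:baby}. \qed

\medskip
Take $r=\lceil9/\epsilon\rceil$. The instance $G_I^+$ is computed from $I$ in polynomial time, and has $d=n_d=1$ and
$q=2\kappa$. Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:transfer}, \ref{lem:gapnp} and~\ref{lem:gapfpt}.

\subsection{Proof of Theorem~\ref{thm:exact}(a)}

Satisfiability is $\NP$-hard when each clause has at most three literals and each variable occurs at most three
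times~\cite{Tovey}. After eliminating pure literals, each literal occurs at most twice.

\smallskip
\noindent{\bf Reduction:}
Create an agent $f_\xi$ for each variable $\xi$. For each literal $\lambda$, create an agent $g_\lambda$ and an $\LQ$
resource $x_\lambda$. For each clause $C$, create an $\LQ$ resource $x_C$ and agents $y_{C,\lambda}$ for $\lambda\in C$.
Call this instance $G$.

\smallskip
\noindent{\bf Preference lists:}
\begin{align*}
f_\xi&:\ x_\xi,\ x_{\neg\xi} & [1,1]\ \ x_\lambda&:\ g_\lambda,\ \{y_{C,\lambda}\mid C\ni\lambda\},\ f_\xi
   \quad(\lambda\in\{\xi,\neg\xi\})\\
g_\lambda&:\ *,\ x_\lambda & [1,1]\ \ x_C&:\ \{y_{C,\lambda}\mid\lambda\in C\}\\
y_{C,\lambda}&:\ *,\ x_\lambda,\ x_C
\end{align*}

\noindent{\bf Properties of the reduced instance. }
All non-$\LQ$ resources are private, so $t=0$. All lists have length at most $4$. A feasible envy-free matching exists:
match every $g_\lambda$ to $x_\lambda$, give each $x_C$ any one of its neighbours, and give the other $y$-agents their
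private resources.

\begin{lemma}\label{lem:sat}
The formula is satisfiable if and only if some feasible envy-free matching of $G$ matches all agents.
\end{lemma}
\begin{proof}
Take a satisfying assignment. Match $g_\lambda$ to $x_\lambda$ for each true literal $\lambda$, and match $f_\xi$ to the
resource of the false literal of $\xi$. Match each $x_C$ to $y_{C,\lambda}$ for some true $\lambda\in C$. All other agents
take their private resources. A resource that an agent prefers to its own is either an empty private resource or some
$x_\lambda$ held by its first choice $g_\lambda$. So there is no envy.

Conversely, suppose that all agents are matched. Declare $\lambda\in\{\xi,\neg\xi\}$ false if $f_\xi$ holds $x_\lambda$.
This defines an assignment. Each $x_C$ is held by some $y_{C,\lambda}$. If $\lambda$ were false, this agent would envy the
holder of $x_\lambda$. So every clause has a true literal. \qed
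\end{proof}

Passing to $G^+$ and using Lemma~\ref{lem:def} gives Theorem~\ref{thm:exact}(a).

\subsection{Proof of Theorems~\ref{thm:exact}(b) and~\ref{thm:fpt}(b)}

Let $F$ be a monotone Boolean formula on the variable set $[N]$, viewed as a binary tree of AND and OR gates whose leaves
are labelled by variables. Let $1\le k\le N$. A set $S\subseteq[N]$ \emph{falsifies} $F$ if $F$ is false when exactly the
variables in $S$ are true. We evaluate $F$ by letting agents displace one another, in the spirit of the simulation of
comparator gates by stable marriage~\cite{MS}.

\smallskip
\noindent{\bf Reduction:}
The instance $G_F$ has agents $y_1,\dots,y_N$, $\LQ$ resources $x_1,\dots,x_k$, and an agent $f_g$ for every node $g$ of
$F$. All other resources are non-$\LQ$. A leaf $g$ has one resource $b_g$. A gate $g$ has two resources $c_g$ and $c'_g$.
For a gate, $b_g$ denotes $c_g$ if $g$ is an OR gate and $c'_g$ if $g$ is an AND gate.

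\smallskip
\noindent{\bf Preference lists:}
Let $B_i$ be the set of resources of the leaves labelled $i$. We set
\[
y_i:\ *,\ B_i,\ x_1,\dots,x_k\qquad\quad
[1,1]\ \ x_j:\ y_1,\dots,y_N\qquad\quad
[0,1]\ \ b_g:\ y_i,\ f_g\quad(b_g\in B_i).
\]
For a gate $g$ with first child $u$ and second child $v$, we set
\begin{align*}
f_u&:\ b_u,\ c_g & [0,1]\ \ c_g&:\ f_u,\ f_v\\
f_v&:\ b_v,\ c_g,\ c'_g & [0,1]\ \ c'_g&:\ f_v
\end{align*}
and then append $f_g$ to the list of $b_g$. If $g$ is the root, the list of $f_g$ consists of $b_g$ alone.

\smallskip
\noindent{\bf Properties of the reduced instance. }
We have $q=k$ and $|\Abar|=N$. Two agents share a non-$\LQ$ resource only if they are $y_i$ and the agent of a leaf
labelled $i$, the agents of two siblings, or the agents of a gate and one of its children. In each case they share at
most one, so $t\le1$. The matching $\{(y_j,x_j)\mid j\in[k]\}$ is feasible and envy-free.

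\begin{lemma}\label{lem:formula}
Some set of size $k$ falsifies $F$ if and only if some feasible envy-free matching of $G_F$ matches all agents.
\end{lemma}
\begin{proof}
Let $S$ falsify $F$, with $|S|=k$. Match the agents $y_i$ with $i\in S$ to $x_1,\dots,x_k$ in increasing order, and give
the other $y$-agents their private resources. Match $f_g$ to $b_g$ for every false node $g$. If a gate $g$ has one true
child, that child's agent takes $c_g$. If both children $u,v$ are true, then $f_u$ takes $c_g$ and $f_v$ takes $c'_g$. No
resource is used twice, since a false OR gate has no true child and a false AND gate has at most one. The root is false,
so all agents are matched.

We check envy-freeness. For $i\in S$, the private resource of $y_i$ and the resources in $B_i$ are empty, and the earlier
$x_j$ are held by agents of smaller index. For a true node $g$, the resource $b_g$ is empty if $g$ is a leaf, and is otherwise
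held by the agent of a child, whom it prefers to $f_g$. If $f_v$ is at its third choice $c'_g$, then $c_g$ is held by its first
choice $f_u$. All remaining agents have their first choice.

Conversely, let $M$ be feasible and envy-free and match all agents. Let $S$ be the set of the $k$ indices $i$ for which
$M(y_i)$ is an $\LQ$ resource. We show by induction that $M(f_g)\ne b_g$ for every node $g$ that is true under $S$. If $g$ is a
true leaf labelled $i$, then $y_i$ would envy $f_g$ at $b_g$. Let $g$ be a true gate. By induction, the agent of each true
child holds $c_g$ or $c'_g$. If both children are true, their agents occupy both resources. If only one is true, then $g$ is an
OR gate and $b_g=c_g$. That child's agent either holds $c_g$ or would envy $f_g$ there. This completes the induction. The agent
of the root is matched to its only resource, so the root is false. \qed
\end{proof}

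The defining $\WSAT$-complete problem asks whether a Boolean formula $\psi$ on variables $\xi_1,\dots,\xi_p$ has a satisfying
assignment with exactly $k$ true variables~\cite{DF}. We may assume $p\ge2$ and $1\le k\le p$. Take new variables $\zeta_{i,j}$
for $i\in[k]$ and $j\in[p]$. Write $\neg\psi$ with negations only on variables, and substitute
\[
\xi_j\ \mapsto\ \bigvee_{i}\zeta_{i,j},\qquad\qquad
\neg\xi_j\ \mapsto\ \bigwedge_{i}\ \bigvee_{j'\ne j}\zeta_{i,j'} .
\]
Let $F$ be the disjunction of the result with all terms $\zeta_{i,j}\wedge\zeta_{i',j'}$ in which $(i,j)$ and $(i',j')$ agree in
exactly one coordinate. Then $F$ is monotone and has polynomial size. A set of $k$ variables falsifies all the added terms exactly
when it is the graph of an injection $[k]\to[p]$. For such a set, the two substituted expressions say that $j$ is, respectively is
not, in the image. So some set of size $k$ falsifies $F$ if and only if $\psi$ has a satisfying assignment with exactly $k$ true
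variables. The instance $G_F^+$ has $q=2k$, $d=n_d=1$ and $t\le1$. Lemmas~\ref{lem:def} and~\ref{lem:formula} now give
Theorem~\ref{thm:exact}(b).

Cygan et al.~\cite{Cygan} proved that, under SETH, Hitting Set on $N$ elements cannot be solved in time $(2-\epsilon)^N$ times a
polynomial in the input size. A non-empty family $\mathcal H$ of non-empty subsets of $[N]$ has a hitting set of size $N-k$ exactly
when some set of size $k$ falsifies $F=\bigvee_{H\in\mathcal H}\bigwedge_{i\in H}i$. Since $G_F$ has $|\Abar|=N$,
Lemma~\ref{lem:formula} also gives Theorem~\ref{thm:fpt}(b).

\subsection{Proof of Theorem~\ref{thm:rsm}(a)}

Under relaxed stability, an agent sent to an $\LQ$ resource closes nothing. It only leaves a vacancy behind, so we use a different
construction. We reduce from Clique, which is $W[1]$-hard in the solution size $k$~\cite{DF}. Let $(V,F)$ be the input graph, let
$k\ge2$, and put $p=\binom k2$.

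\smallskip
\noindent{\bf Reduction and preference lists:}
The agents are on the left and the resources on the right. Here $e=uv$ ranges over $F$, $j$ over $[3]$ and $i$ over $[3p]$. The
vertices $a_v,b_v$ exist for every $v\in V$, and $a_{e,v},z_{e,v},b_{e,v}$ exist for both endpoints $v$ of every edge $e$. Let
$X=\{x_1,\dots,x_{3p}\}$.
\begin{align*}
y_e^j&:\ c_e^j,\ X & [1,1]\ \ x_i&:\ \{\text{all }y\text{-agents}\},\ w_i\\
w_i&:\ x_i,\ * & [0,1]\ \ c_e^j&:\ y_e^j,\ a_e,\ a_{e,u},\ a_{e,v}\\
a_e&:\ c_e^1,\ c_e^2,\ c_e^3,\ b_e & [0,1]\ \ b_e&:\ a_e,\ g_1,\dots,g_p\\
a_{e,v}&:\ c_e^1,\ c_e^2,\ c_e^3,\ b_{e,v} & [0,1]\ \ b_{e,v}&:\ a_{e,v},\ a_v,\ z_{e,v}\\
a_v&:\ \{b_{e,v}\mid e\ni v\},\ b_v & [0,1]\ \ b_v&:\ a_v,\ h_1,\dots,h_k\\
z_{e,v}&:\ b_{e,v}\\
g_1,\dots,g_p&:\ \{b_e\mid e\in F\}\\
h_1,\dots,h_k&:\ \{b_v\mid v\in V\}
\end{align*}

\noindent{\bf Properties of the reduced instance. }
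We have $q=3\binom k2$. Each $x_i$ is the first choice of $w_i$, so stable matchings are feasible and $d=n_d=0$.

\begin{lemma}\label{lem:clique}
The graph has a clique of size $k$ if and only if some relaxed stable matching covers all resources.
\end{lemma}
\begin{proof}
Let $Q$ be a clique of size $k$ with edge set $F_Q$. We build a matching as follows.
\begin{itemize}
\item Match the $3p$ agents $y_e^j$ with $e\in F_Q$ to $X$, and give each $w_i$ its private resource.
\item For $e\notin F_Q$, give $c_e^1,c_e^2,c_e^3,b_e$ and both resources $b_{e,v}$ their first choices. Do the same for $b_v$
with $v\notin Q$.
\item For $e=uv\in F_Q$, match $c_e^1,c_e^2,c_e^3$ to $a_e,a_{e,u},a_{e,v}$, respectively.
\item For $v\in Q$, match $a_v$ to its favourite among the resources $b_{e,v}$ with $e\in F_Q$. Match each of the others to its
agent $z_{e,v}$.
\item Match $\{b_e\mid e\in F_Q\}$ with $g_1,\dots,g_p$, and $\{b_v\mid v\in Q\}$ with $h_1,\dots,h_k$, using stable matchings of
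these two complete bipartite subgraphs.
\end{itemize}
All resources are covered. Suppose that a resource prefers an agent $a$ to its partner, and that $a$ is not matched to $X$. If the
resource is $x_i$, then $a$ is a $y$-agent at its first choice. If it is $c_e^j$, then $a$ holds some $c_e^{j'}$ with $j'<j$. If it is
$b_e$, $b_{e,v}$ or $b_v$ and $a$ is one of $a_e,a_{e,v},a_v$, then the third or fourth item gives $a$ a resource that it prefers. The
remaining pairs lie within the two subgraphs of the last item, where nothing blocks. So the matching is relaxed stable.

Conversely, let $M$ be relaxed stable and cover all resources. Each $w_i$ holds its private resource, so $3p$ of the $y$-agents are
matched to $X$. The agents $a_e$ and $a_v$ have no $\LQ$ neighbours, so they lie on no blocking edge. Call $e$ \emph{active} if some
$y_e^j$ is matched to $X$. In that case $a_e$ does not hold $b_e$, since $(a_e,c_e^j)$ would block. Hence $b_e$ is held by one of
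$g_1,\dots,g_p$, and there are at most $p$ active edges. It follows that there are exactly $p$, and that all three $y$-agents of each
are matched to $X$.

Let $v$ be an endpoint of an active edge $e=uv$. The resources $c_e^1,c_e^2,c_e^3$ are held by $a_e$, $a_{e,u}$ and $a_{e,v}$ in some order.
So $b_{e,v}$ is not held by $a_{e,v}$. Then $a_v$ does not hold $b_v$, since $(a_v,b_{e,v})$ would block. Hence $b_v$ is held by one of
$h_1,\dots,h_k$. The $\binom k2$ active edges thus have at most $k$ endpoints in total, and so form a clique of size $k$. \qed
\end{proof}

A matching that covers all resources is feasible, so Theorem~\ref{thm:rsm}(a) follows.

\section{Concluding Remarks}\label{sec:concl}

A single deficient resource already makes $\MAXEFM$ hard to approximate within $n^{1-\epsilon}$, and allowing $\FPT$ time in $q$ does not
help unless $\FPT=W[1]$. The same parameter gives an approximation scheme for $\MAXRSM$, although its exact version stays hard. Our lower
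bounds carry over to many-to-one instances, which include the \OOLQ{} ones. Our algorithms are proved only for the \OOLQ{} setting.

By Lemmas~\ref{lem:efmS} and~\ref{lem:rsmS}, a set of $q$ agents is a certificate for either problem, so both decision versions lie in $W[P]$
for the parameter $q$. We do not know whether $\MAXEFM$ is $W[P]$-complete, or whether $\MAXRSM$ lies in $W[1]$. We also leave open whether the
base $2$ in Theorem~\ref{thm:fpt}(a) can be lowered for $\MAXRSM$.

\begin{thebibliography}{99}
\bibitem{BKN} Bukh, B., Karthik C. S., Narayanan, B.: Applications of random algebraic constructions to hardness of approximation.
arXiv:2111.05518 (2021)
\bibitem{CP} Clifford, R., Popa, A.: Maximum subset intersection. Inf. Process. Lett. 111 (2011)
\bibitem{Cygan} Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlstr\"om, M.:
On problems as hard as CNF-SAT. ACM Trans. Algorithms 12 (2016)
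\bibitem{Dias} Dias, V.M.F., da Fonseca, G.D., de Figueiredo, C.M.H., Szwarcfiter, J.L.: The stable marriage problem with restricted pairs.
Theor. Comput. Sci. 306 (2003)
\bibitem{DF} Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
\bibitem{FGLSS} Feige, U., Goldwasser, S., Lov\'asz, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques.
J. ACM 43 (1996)
\bibitem{GS} Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly 69 (1962)
\bibitem{GRS} Guruswami, V., Ren, X., Sandeep, S.: Baby PIH: Parameterized inapproximability of Min CSP. In: CCC (2024). arXiv:2310.16344
\bibitem{GI} Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
\bibitem{KLM} Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM 66 (2019)
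\bibitem{KLNN} Krishnaa, P., Limaye, G., Nasre, M., Nimbhorkar, P.: Envy-freeness and relaxed stability: Hardness and approximation algorithms.
In: SAGT (2020). See also arXiv:1910.07159
\bibitem{Limaye} Limaye, G.: Envy-freeness and relaxed stability for lower-quotas: A parameterized perspective. arXiv:2106.09917 (2021)
\bibitem{Lin18} Lin, B.: The parameterized complexity of the $k$-biclique problem. J. ACM 65 (2018)
\bibitem{Lin21} Lin, B.: Constant approximating $k$-clique is W[1]-hard. In: STOC (2021)
\bibitem{Liu} Liu, Y., Chen, Y., Li, S., Lin, B., Zheng, X.: On average Baby PIH and its applications. In: STACS (2025)
\bibitem{MS} Mayr, E.W., Subramanian, A.: The complexity of circuit value and network stability. J. Comput. Syst. Sci. 44 (1992)
\bibitem{NSS} Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: FOCS (1995)
\bibitem{NNR} Nasre, M., Nimbhorkar, P., Ranjan, K.: Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325
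\bibitem{STY} Shieh, M.-Z., Tsai, S.-C., Yang, M.-C.: On the inapproximability of maximum intersection problems.
Inf. Process. Lett. 112, 723--727 (2012)
\bibitem{Tovey} Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8 (1984)
\bibitem{Yokoi} Yokoi, Y.: Envy-free matchings with lower quotas. Algorithmica 82 (2020)
\bibitem{Zuck} Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007)
\end{thebibliography}
\end{document}
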